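# Optimization of Inhibitory Rules for Decision Tables with Few Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory rules exclude decisions instead of predicting them. Ostonov et al. showed that a greedy algorithm approximates the minimum depth of a full system of such rules within a factor of about $\ln K$, where $K$ is the size of the largest decision class. They also showed that this factor is essentially optimal over all decision tables if $P\ne NP$.

We study tables in which the number $n$ of attributes is polylogarithmic in $K$. A known set cover technique improves the polynomial-time guarantee to $O(1+\min\{\log K,\ n/\log K\})$. Our main result is a lower bound with the same exponent. Assume that 3-SAT with $N$ clauses cannot be solved in time $2^{O(N^{\sigma})}$ for any $\sigma<1$. Then, for each rational $0<\beta<1$, the best polynomial-time ratio for tables with $\log_2K=\lceil n^\beta\rceil$ has exponent exactly $\min\{\beta,1-\beta\}$ in $n$. Under the same assumption, we determine the exponent for quasi-polynomial time and show that the known $\sqrt m$-approximation for set cover with $m$ subsets cannot be improved to $m^{1/2-\varepsilon}$ in polynomial time.

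**Keywords:** Inhibitory Rules · Depth · Set Cover · Greedy Algorithms · Hardness of Approximation.

## 1 Introduction

Rules are a convenient way to describe the knowledge contained in a data set, provided that they are short enough to read. An inhibitory rule states that, under certain conditions on attributes, a particular decision does not occur. Such rules can carry information that ordinary decision rules miss [18]. Their theory is presented in [5].

Ostonov, Zielosko, Jabłoński, Magiera, and Moshkov [16] studied minimization of the depth of a rule system, that is, the length of its longest rule. Let $L$ be the minimum depth of a full system for a decision table, and let $K$ be the size of its largest decision class. They proved that their m-greedy algorithm returns a system of depth at most $L\ln K+1$. They also proved that, if $P\neq NP$, no polynomial-time algorithm guarantees depth $(1-\varepsilon)L\ln K$. The second result rests on the hardness of the set cover problem [7, 8, 14].

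Neither bound involves the number $n$ of attributes, which is often small. For example, the table *nursery* used in [16] has 12,960 rows, 5 decisions, and 8 attributes, so the bound $L\ln K+1$ exceeds $n$. We ask what can be guaranteed when $n$ is a fixed power of $\log K$. Exhaustive search takes quasi-polynomial time on such tables, so NP-hardness is not expected.

Attributes correspond to the subsets in a set cover problem. Cygan, Kowalik, and Wykurz [4] traded accuracy for running time by merging subsets. Bonnet, Lampis, and Paschos [2] observed that a problem with $m$ subsets can be approximated within $\sqrt m$ in polynomial time, and within any fixed positive power of $m$ in quasi-polynomial time (see also [3]).

The lower bounds known to us are much weaker. Nelson [15] excluded a ratio of the form $2^{(\log m)^{1-o(1)}}$, assuming that SAT has no algorithms of a certain subexponential complexity. A ratio $m^\delta$ with some unspecified $\delta>0$ is excluded in [2], assuming both the Exponential Time Hypothesis (ETH) and the Projection Games Conjecture.

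We close this gap in the exponent without using the Projection Games Conjecture. Our assumption is that 3-SAT with $N$ clauses has no algorithm with running time $2^{O(N^\sigma)}$, $\sigma<1$. Lin and Zheng [12] report that a refutation of ETH has been announced, which we have not examined. A running time $2^{o(N)}$ does not by itself contradict our assumption. Moreover, our main theorem is an unconditional implication, and it yields a polynomial lower bound whenever the optimal exponent $\sigma$ for 3-SAT is positive.

The proof uses several earlier ideas. We start from short probabilistically checkable proofs [1, 6]. The elements to be covered are unsatisfiable local configurations, as in the work of Guruswami and Ren [10] and of Lin and Zheng [12] on parameterized set cover. The latter also uses list-recoverable codes. Recovering a multidimensional array from its values on a small random subgrid comes from the decoding of tensor codes by Gopalan, Guruswami, and Raghavendra [9] and by Hemenway, Ron-Zewi, and Wootters [11]. We combine these ideas so that both the number of subsets and the logarithm of the number of elements are almost as small as the known algorithms allow.

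The paper has six sections. Section 2 contains the definitions. Section 3 describes two known approximate algorithms for the set cover problem. Section 4 gives the new reduction from 3-SAT to this problem. In Sect. 5, we derive upper and lower bounds for complete and full systems of inhibitory rules. Section 6 contains conclusions.

The main contribution is the reduction (Proposition 4) and the resulting lower bound (Theorem 2). Under our assumption, the m-greedy guarantee has the optimal exponent when $n$ is at least about $(\log K)^2$. For smaller powers of $\log K$, the combined algorithm of Theorem 1 has a better exponent, and that exponent is optimal.

## 2 Basic Concepts

We follow the terminology of [16]. A *decision table* $T$ has $n=n(T)$ columns, labeled with attributes $a_1,\dots,a_n$, and pairwise distinct rows of nonnegative integers. Each row is labeled with a decision. We consider only *nondegenerate* tables, in which at least two decisions occur. By $|T|$ we denote the length of the binary representation of $T$, and by $K(T)$ the maximum number of rows with the same decision. Put
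$$\kappa(T)=\max\{1,\lceil\log_2K(T)\rceil\}.$$

Let $r=(\delta_1,\dots,\delta_n)$ be a row, and let $t$ be a decision of $T$ other than the decision of $r$. An *inhibitory rule for $T$, $r$, and $t$* is an expression
$$(a_{i_1}=\delta_{i_1})\wedge\dots\wedge(a_{i_j}=\delta_{i_j})\to\ \ne t$$
whose left-hand side is satisfied by no row with decision $t$. Its *length* is $j$. The minimum length of such a rule is denoted by $l(T,r,t)$. It is at least 1.

A finite set $S$ of such rules is a *full* system if it contains a rule for every pair $r,t$ as above. It is a *complete* system if, for every $r$, it contains a rule for at least one $t$. The *depth* $L(S)$ is the maximum length of a rule in $S$. The minimum depths of full and complete systems are
$$L_i^f(T)=\max_r\max_t l(T,r,t),\qquad L_i^c(T)=\max_r\min_t l(T,r,t).$$
For tables with two decisions, the two kinds of systems coincide.

An algorithm has *ratio* $\rho$ on a class of tables if, for each table in the class, it returns a system of the required kind whose depth is at most $\rho$ times the minimum. For rational $c\ge1$, we call an algorithm *$c$-fast* if it is deterministic and runs in time $2^{O((\log|T|)^c)}$. Thus 1-fast means polynomial-time.

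For rational $0<\beta<1$, let $\mathcal T_\beta$ be the class of tables with entries in $\{0,1\}$, two decisions, and
$$K(T)=2^{\lceil n(T)^\beta\rceil}.$$
For these tables, $\log|T|=O(n^\beta)$.

Let $\sigma_0$ be the infimum of all $\sigma>0$ such that satisfiability of 3-CNF formulas with $N$ clauses can be decided deterministically in time $2^{O(N^\sigma)}$. Then $0\le\sigma_0\le1$. The assumption stated in the introduction is $\sigma_0=1$.

We write $[j]$ for $\{1,\dots,j\}$.

## 3 Approximate Algorithms for Set Cover with Few Subsets

A *set cover problem* $(P,F)$ consists of a nonempty finite set $P$ and an indexed family $F$ of $m$ subsets whose union is $P$. A *cover* is a subfamily with union $P$. The minimum cardinality of a cover is denoted by $C_{\min}(P,F)$.

### 3.1 Modified Greedy Algorithm

The *m-greedy algorithm* [16] repeatedly chooses a subset containing the largest number of uncovered elements. When a cover is obtained, it removes redundant subsets one at a time.

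**Proposition 1** ([13, 16]). *The m-greedy algorithm runs in polynomial time and returns a cover of cardinality at most $C_{\min}(P,F)\ln|P|+1$.*

### 3.2 Block Algorithm

The *block algorithm* has a positive integer parameter $b$. It divides $F$ into at most $b$ blocks, each containing at most $\lceil m/b\rceil$ subsets. It examines all collections of blocks and finds one with the fewest blocks that covers $P$. It returns the subsets in these blocks. This is the merging technique of [4].

**Proposition 2.** *The block algorithm runs in time $2^b$ times a polynomial in the input size and returns a cover of cardinality at most $C_{\min}(P,F)\lceil m/b\rceil$.*

*Proof.* There are at most $2^b$ collections of blocks. An optimal cover meets at most $C_{\min}(P,F)$ blocks, and these blocks cover $P$. □

## 4 Hard Set Cover Problems with Few Subsets

We use the quasi-linear PCP theorem of Dinur [6], which builds on Ben-Sasson and Sudan [1]. The bound on occurrences of variables comes from the linear-size reduction of Papadimitriou and Yannakakis [17].

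**Proposition 3** ([1, 6, 17]). *There are a rational $0<\eta<1$, positive integers $\Delta$ and $C$, and a polynomial-time algorithm with the following properties. It transforms a 3-CNF formula $\varphi$ with $N\ge2$ clauses into a CNF formula $\psi$ with $M=O(N\log^CN)$ clauses. Each clause of $\psi$ has one to three literals, and each variable occurs in at most $\Delta$ clauses. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise, every assignment falsifies at least $\eta M$ clauses of $\psi$.*

We call the outputs of this algorithm *gap formulas*. The rest of this section proves the following statement. The constants hidden in its asymptotic notation may depend on $\theta$ and $d$.

**Proposition 4.** *Fix a rational $\theta>0$ and an integer $d\ge1$. Let $\psi$ be a gap formula with $M$ clauses, where $M$ is sufficiently large, and put $U=M^{\theta+1/d}(\log M)^{2d+1}$. In deterministic time $2^{O(U)}$, one can construct a set cover problem $(P,F)$ with $m$ subsets, and integers $k$ and $\ell$, such that:*

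*(a) $M^{1+\theta}\le m=O(M^{1+\theta}\log^dM)$, $\ |P|\le2^{O(U)}$, $\ k=O(M\log^dM)$, and $\ell=\Omega(M^{1+\theta}/\log^{d-1}M)$;*

*(b) if $\psi$ is satisfiable, then $C_{\min}(P,F)\le k$;*

*(c) if $\psi$ is unsatisfiable, then $C_{\min}(P,F)>\ell$.*

We will encode an assignment as an array of symbols and introduce a subset for each pair (cell, symbol). A subfamily then specifies a list of symbols for each cell. If the lists are short on average, the values of a few cells determine most variables, so only a limited number of assignments have to be refuted. A few clauses refute all of them, and these clauses give an uncovered element.

### 4.1 Auxiliary Code

Let $A\ge1$ and $h\ge5$ be integers. Put
$$q=2^h,\qquad B=hA,\qquad \Sigma=\{0,\dots,q-1\}.$$
A *box* over a finite set $I$ is a tuple $X=(X_w)_{w\in I}$ of subsets of $\Sigma$. A word $y\in\Sigma^I$ *lies in* $X$ if $y_w\in X_w$ for all $w$. The box is *proper* if $X_w\neq\Sigma$ for some $w$. A box over $[B]$ is *small* if $\sum_w|X_w|\le qB/2$.

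**Lemma 1.** *In time $2^{O(qB)}$, one can construct a map $E:\Sigma^A\to\Sigma^B$ such that:*

*(i) for $x\ne x'$, the words $E(x)$ and $E(x')$ differ in more than $B/2$ positions;*

*(ii) for every small box $X$, at most $2qB$ of the words $E(x)$ lie in $X$.*

*Proof.* We choose the $q^A=2^B$ codewords one by one. Call a word *admissible* if it differs from each chosen codeword in more than $B/2$ positions. The fraction of words that agree with a fixed word in at least $B/2$ positions is at most $2^Bq^{-B/2}\le2^{-3B/2}$. Hence, at each step, the fraction of inadmissible words is at most $2^{-B/2}\le1/2$.

Let $\nu(X)$ be the number of chosen codewords lying in $X$, and put
$$\Phi=\sum_{X\text{ small}}2^{\nu(X)}.$$
Initially, $\Phi\le2^{qB}$. By the inequality of arithmetic and geometric means, a small box contains at most $(q/2)^B$ words. Adding a uniformly random word therefore increases $\Phi$ by at most $2^{-B}\Phi$ in expectation. The increase is nonnegative, and at least half of all words are admissible. So some admissible word increases $\Phi$ by at most $2^{1-B}\Phi$. We find it by exhaustive search and add it.

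At the end,
$$\Phi\le(1+2^{1-B})^{2^B}2^{qB}<2^{qB+3}.$$
Thus $\nu(X)\le qB+2\le2qB$ for every small $X$. Each of the $2^B$ steps examines $q^B$ words and at most $2^{qB}$ boxes, which gives the time bound. □

### 4.2 Construction of the Problem

Put $A=\lceil(3M)^{1/d}\rceil$ and $h=\lceil\theta\log_2M\rceil$. For large $M$, we have $h\geq5$. Take $q$, $B$, $\Sigma$, and $E$ from Sect. 4.1. Note that $M^\theta\le q<2M^\theta$.

**Cells and gates.** For $i=0,\dots,d$, the *cells of level $i$* are the tuples in $[B]^i\times[A]^{d-i}$. Cells of different levels are regarded as distinct. Let $W$ be the set of all cells, and put $k=|W|$. Then
$$M\le k\le(d+1)B^d=O(M\log^dM).$$

For $i=1,\dots,d$, the *gates of level $i$* are the expressions $(u,*,v)$ with $u\in[B]^{i-1}$ and $v\in[A]^{d-i}$. The *inputs* of this gate are the cells $(u,j,v)$, $j\in[A]$, of level $i-1$. Its *outputs* are the cells $(u,j,v)$, $j\in[B]$, of level $i$. Every cell of positive level is an output of exactly one gate. In particular, there are at most $k$ gates.

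The formula $\psi$ has at most $3M\le A^d$ variables. We identify them with distinct cells of level 0. In these cells, the symbol 0 means false and every other symbol means true.

For a set $Z$ of gates, let $W(Z)$ be the set of their inputs and outputs. A word $y\in\Sigma^{W(Z)}$ *respects* $Z$ if, at each gate of $Z$, the output word is the image under $E$ of the input word. It is *correct for* $Z$ if it respects $Z$ and satisfies every clause of $\psi$ whose variables all belong to $W(Z)$.

**Parameters.** Put
$$s=\lceil\log_2(16kq^2B^2)\rceil,\qquad p=\lceil2hs^d/\eta\rceil,\qquad z=3pds^{d-1},\qquad \ell=\left\lfloor\frac{\eta qM}{8\Delta ds^{d-1}}\right\rfloor .$$
Then $s=O(\log M)$ and $z=O(\log^{2d}M)$.

**Elements and subsets.** The set $P$ consists of all pairs $(Z,X)$ such that:

- $Z$ is a nonempty set of at most $z$ gates;
- $X$ is a proper box over $W(Z)$;
- no word lying in $X$ is correct for $Z$.

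For each $w\in W$ and $e\in\Sigma$, the family $F$ contains the subset
$$S_{w,e}=\{(Z,X)\in P:\ w\in W(Z),\ e\notin X_w\}.$$
The set $P$ is nonempty, since a box with empty components contains no words. Each element belongs to some subset, since its box is proper.

*Proof of Proposition 4(a) and of the time bound.* We have $m=kq$, so the bounds on $m$, $k$, and $\ell$ follow from the definitions. There are at most $(k+1)^z$ sets $Z$. Since $|W(Z)|\le2Bz$, each of them has at most $2^{2qBz}$ boxes and at most $q^{2Bz}$ words. As $qBz=O(U)$, we have $|P|\le2^{O(U)}$, and exhaustive search constructs $(P,F)$ in time $2^{O(U)}$. The construction of $E$ fits within the same bound. □

*Proof of Proposition 4(b).* Write a satisfying assignment into level 0, and put zeros into the unused cells of this level. Evaluate the gates level by level to obtain a word $y\in\Sigma^W$. Let $(Z,X)\in P$. The restriction of $y$ to $W(Z)$ is correct for $Z$, so it does not lie in $X$. Hence $y_w\notin X_w$ for some $w\in W(Z)$, which means that $(Z,X)\in S_{w,y_w}$. Thus the $k$ subsets $S_{w,y_w}$, $w\in W$, form a cover. □

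### 4.3 Unsatisfiable Formulas

Let $\psi$ be unsatisfiable, and fix a subfamily of at most $\ell$ subsets. Let $Y_w$ be the set of symbols $e$ such that $S_{w,e}$ belongs to this subfamily. Then $Y=(Y_w)_{w\in W}$ is a box with $\sum_w|Y_w|\le\ell$. We say that a word defined on some of the cells lies in $Y$ if it lies in the corresponding restriction of $Y$.

Call a gate *light* if the restriction of $Y$ to its outputs is a small box, and *heavy* otherwise. A *candidate* for a light gate is a word $x\in\Sigma^A$ such that $E(x)$ lies in this small box. By Lemma 1, each light gate has at most $2qB$ candidates.

Let $J_1,\dots,J_d$ be nonempty subsets of $[B]$. The *cone* $Z(v)$ of a cell $v=(v_1,\dots,v_d)$ of level 0 consists of the gates
$$(u,*,v_{i+1},\dots,v_d),\qquad i\in[d],\quad u\in J_1\times\dots\times J_{i-1}.$$
For $i=1$, the tuple $u$ is empty, and $v$ is an input of the corresponding gate. We call $v$ *readable* if all gates in its cone are light.

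**Lemma 2.** *There are nonempty sets $J_1,\dots,J_d\subseteq[B]$, each of cardinality at most $s$, such that:*

*(i) for each light gate of level $i$ and any two distinct candidates $x,x'$ for it, the words $E(x)$ and $E(x')$ differ at a position in $J_i$;*

*(ii) at most $\eta M/2$ clauses contain a variable that is not readable.*

*Proof.* Form each $J_i$ from $s$ uniform samples from $[B]$, all samples being independent. By Lemma 1(i) and the union bound, condition (i) fails with probability at most
$$k(2qB)^22^{-s}\le1/4.$$

Different gates have disjoint sets of outputs, so there are at most $2\ell/(qB)$ heavy gates. Each level has at least $A^{d-1}$ gates, and $B\ge A$. The fraction of heavy gates in any level is therefore at most $2\ell/(qA^d)$.

Choose $v\in[A]^d$ uniformly and independently of the samples. Each gate of level $i$ in $Z(v)$ is obtained by selecting one of the $s$ samples for each of $J_1,\dots,J_{i-1}$. For each fixed selection of sample numbers, the resulting gate is uniformly distributed over level $i$. There are at most $ds^{d-1}$ selections over all levels. Hence the expected number of unreadable cells of level 0 is at most
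$$A^d\cdot ds^{d-1}\cdot\frac{2\ell}{qA^d}\le\frac{\eta M}{4\Delta}.$$
By Markov's inequality, with probability at least $1/2$ this number is at most $\eta M/(2\Delta)$. In that case (ii) holds, because each variable occurs in at most $\Delta$ clauses. Both conditions therefore hold with probability at least $1/4$. □

Fix such sets. Let $R=J_1\times\dots\times J_d$, regarded as a set of cells of level $d$. Then $|R|\le s^d$. Moreover, $R\subseteq W(Z(v))$ for every cell $v$ of level 0.

**Lemma 3.** *Let $v$ be readable. Let $y,y'\in\Sigma^{W(Z(v))}$ lie in $Y$, respect $Z(v)$, and agree on $R$. Then $y_v=y'_v$.*

*Proof.* We show by downward induction on $i$ that $y$ and $y'$ agree on all cells $(u,v_{i+1},\dots,v_d)$ of level $i$ with $u\in J_1\times\dots\times J_i$. For $i=d$, this is the assumption.

Suppose that the claim holds for some $i\ge1$, and take $u\in J_1\times\dots\times J_{i-1}$. The gate $(u,*,v_{i+1},\dots,v_d)$ belongs to $Z(v)$, so it is light. Let $x$ and $x'$ be its input words in $y$ and $y'$. Its output words are $E(x)$ and $E(x')$, and both lie in $Y$. Thus $x$ and $x'$ are candidates.

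By the induction hypothesis, $E(x)$ and $E(x')$ agree on $J_i$. Lemma 2(i) gives $x=x'$. In particular, $y$ and $y'$ agree at the input $(u,v_i,\dots,v_d)$. This proves the claim for $i-1$. The case $i=0$ is the statement of the lemma. □

*Proof of Proposition 4(c).* For each $g\in\Sigma^R$, define a truth assignment $\xi_g$ as follows. Suppose that a variable $v$ is readable and that some word on $W(Z(v))$ lies in $Y$, respects $Z(v)$, and equals $g$ on $R$. Then $\xi_g(v)$ is the truth value of this word at $v$. By Lemma 3, the value does not depend on the choice of the word. In all other cases, $\xi_g(v)$ is false.

Call a clause readable if all its variables are readable. Each $\xi_g$ falsifies at least $\eta M$ clauses. By Lemma 2(ii), at least $\eta M/2$ of them are readable.

Choose $p$ clauses of $\psi$ independently and uniformly. The probability that, for some $g$, no chosen clause is both readable and falsified by $\xi_g$ is at most
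$$q^{s^d}(1-\eta/2)^p\le2^{hs^d}\exp(-hs^d)<1.$$
Hence there is a nonempty set $Q$ of at most $p$ readable clauses such that every $\xi_g$ falsifies a clause of $Q$.

Let $Z$ be the union of the cones of the variables occurring in $Q$. Then $1\le|Z|\le3pds^{d-1}=z$. Let $X$ be the restriction of $Y$ to $W(Z)$. This box is proper, because $Z$ contains a light gate.

Suppose that a word $y$ lies in $X$ and is correct for $Z$. Let $g$ be its restriction to $R$. For each variable $v$ occurring in $Q$, the restriction of $y$ to $W(Z(v))$ is one of the words used to define $\xi_g(v)$. So $y$ and $\xi_g$ give the same truth values to all these variables. Consequently, $y$ falsifies a clause of $Q$. The variables of this clause belong to $W(Z)$, which contradicts the correctness of $y$.

Therefore $(Z,X)\in P$. For each subset $S_{w,e}$ of the fixed subfamily, either $w\notin W(Z)$ or $e\in Y_w=X_w$. In both cases, $(Z,X)\notin S_{w,e}$. The subfamily is not a cover, and so $C_{\min}(P,F)>\ell$. □

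## 5 Bounds for Systems of Inhibitory Rules

We recall the connection with set cover from [16]. For a row $r$ and a decision $t$ other than that of $r$, let $P(T,r,t)$ be the set of rows with decision $t$. For each attribute, the family $F(T,r,t)$ contains the subset of these rows that differ from $r$ in this attribute. Covers of this problem correspond to inhibitory rules for $T$, $r$, and $t$, and the cardinality of a cover is the length of the rule.

Fix a rational $c\ge1$. For each pair $r,t$, the *combined algorithm* runs the m-greedy algorithm and the block algorithm with $b=\lceil\kappa(T)^c\rceil$. It keeps the shorter of the two resulting rules. To construct a full system, it returns all these rules. To construct a complete system, it returns a shortest one for each row.

**Theorem 1.** *The combined algorithm is $c$-fast. For a nondegenerate table $T$ with $n$ attributes, it returns a system $S$ with*
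$$L(S)\le\min\left\{L\ln K(T)+1,\ \ L\left\lceil\frac{n}{\kappa(T)^c}\right\rceil\right\}\le L\,(n^{1/(c+1)}+1),$$
*where $L=L_i^f(T)$ for full systems and $L=L_i^c(T)$ for complete systems.*

*Proof.* There are polynomially many pairs $r,t$, and $2^b=2^{O((\log|T|)^c)}$. This gives the time bound.

By Propositions 1 and 2, the rule kept for $r,t$ has length at most
$$\min\{l\ln K(T)+1,\ l\lceil n/b\rceil\},\qquad l=l(T,r,t).$$
For full systems, $l\le L$ for all pairs. For complete systems, each row has a decision $t$ with $l\le L$. The first inequality follows.

For the second inequality, use the first term of the minimum if $\kappa(T)\le n^{1/(c+1)}$, and the second term otherwise. □

For a set cover problem $(P,F)$, let $T(P,F)$ be the following binary table, as in [16]. Its attributes correspond to the subsets in $F$. Its rows with decision 1 are the distinct incidence vectors of the elements of $P$. It also has an all-zero row $r_0$ with decision 2.

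Rules for $r_0$ correspond to covers. Each other row has an entry 1, and so has a rule of length 1. Therefore
$$L_i^f(T(P,F))=L_i^c(T(P,F))=C_{\min}(P,F).\tag{1}$$

*Remark 1.* The m-greedy algorithm alone does not satisfy Theorem 1. We adapt the usual bad example for the greedy algorithm. For $H\geq 2$, let $P$ consist of the triples $(j,e,x)$ with $j\in[H]$, $e\in\{0,1\}$, and $x\in\{0,1\}^{2j}$. Take $H$ subsets given by the value of $j$, two subsets given by the value of $e$, and the $2H$ subsets $\{(j,e,x):i\le2j,\ x_i=1\}$, $i\in[2H]$.

The optimum is 2. At each greedy step, the subset with the largest remaining $j$ contains more than $3/4$ of the uncovered elements, while every other subset contains at most half. So m-greedy returns $H$ subsets, none of which is redundant. The table $T(P,F)$ has $n=3H+2$ and $\kappa\ge2H+1$. The combined algorithm therefore returns a system of depth at most 4.

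We now prove the main result.

**Theorem 2.** *Let $0<\alpha<\beta<1$ and $c\geq1$, where $\beta$ and $c$ are rational. If a $c$-fast algorithm constructs full (equivalently, complete) systems of inhibitory rules with ratio $O(n^\alpha)$ on $\mathcal T_\beta$, then*
$$\sigma_0\le\frac{c\beta}{1-\alpha}.$$

*Proof.* Take a rational $\theta$ with
$$\frac{\alpha}{1-\alpha}<\theta<\frac{\beta}{1-\beta}.$$
Then $\alpha(1+\theta)<\theta<\beta(1+\theta)$. Choose $d$ such that $\theta+1/d<\beta(1+\theta)$.

Given a 3-CNF formula $\varphi$ with $N$ clauses, apply Proposition 3 to obtain a gap formula $\psi$ with $M$ clauses. If $M$ is below a suitable constant, test $\psi$ by exhaustive search. Otherwise, construct $(P,F)$, $k$, and $\ell$ by Proposition 4. Put $n=2m$ and $\kappa=\lceil n^\beta\rceil$. Let $\rho(n)=O(n^\alpha)$ be the ratio of the given algorithm. By Proposition 4(a) and the choice of $\theta$ and $d$, for large $M$ we have
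$$U=o(n^\beta),\qquad |P|\le2^\kappa,\qquad \kappa\le m,\qquad \rho(n)\,k\le\ell .\tag{2}$$

We extend $T(P,F)$ to a table $T\in\mathcal T_\beta$. Add $m$ new attributes, equal to 0 in all existing rows. Then add rows with decision 1 until there are exactly $2^\kappa$ rows with this decision. The added rows have ones in all old attributes and pairwise distinct nonzero binary words in the new attributes. At most $2^\kappa-1\le2^m-1$ rows are needed, so this is possible.

The new attributes distinguish $r_0$ from none of the old rows. Any old attribute distinguishes $r_0$ from all added rows. Hence the minimum length of a rule for $r_0$ is unchanged. All other rows have rules of length 1. By (1),
$$L_i^f(T)=L_i^c(T)=C_{\min}(P,F).$$

Run the given algorithm on $T$, and let $S$ be the resulting system. If $\varphi$ is satisfiable, then $L(S)\le\rho(n)k\le\ell$ by Proposition 4(b) and (2). If $\varphi$ is unsatisfiable, then $L(S)\ge C_{\min}(P,F)>\ell$ by Proposition 4(c). Comparing $L(S)$ with $\ell$ thus decides the satisfiability of $\varphi$.

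The formula $\psi$ is constructed in time polynomial in $N$. The table is then constructed in time $2^{O(n^\beta)}$, and the algorithm runs in time $2^{O(n^{c\beta})}$. Since $n\le N^{1+\theta}(\log N)^{O(1)}$, we obtain $\sigma_0\le c\beta(1+\theta)$. It remains to let $\theta$ tend to $\alpha/(1-\alpha)$. □

**Corollary 1.** *Assume that $\sigma_0=1$. Let $c\ge1$ and $0<\beta<1/c$ be rational, and put $\gamma=\min\{\beta,1-c\beta\}$. On $\mathcal T_\beta$, the combined algorithm has ratio $O(n^\gamma)$, and no $c$-fast algorithm has ratio $O(n^\alpha)$ with $0<\alpha<\gamma$.*

*Proof.* The upper bound follows from Theorem 1, since $\kappa(T)=\lceil n^\beta\rceil$. If $\alpha<\gamma$, then $\alpha<\beta$ and $c\beta/(1-\alpha)<1$. So the lower bound follows from Theorem 2. □

In particular, if $\sigma_0=1$ and $\beta\le1/2$, then no polynomial-time algorithm has ratio $(\ln K)^{1-\varepsilon}$ on $\mathcal T_\beta$ for any $0<\varepsilon<1$. For $\beta>1/2$, such a ratio is achieved, up to a constant factor, with $\varepsilon=2-1/\beta$.

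**Corollary 2.** *Let $c\ge1$ be rational and $0<\alpha<\sigma_0/(c+\sigma_0)$. Then no $c$-fast algorithm constructs full or complete systems with ratio $O(n^\alpha)$ on all nondegenerate tables. Likewise, no deterministic algorithm approximates the set cover problem with $m$ subsets within $O(m^\alpha)$ in time $2^{O((\log I)^c)}$, where $I$ is the input size.*

*Proof.* We have $c\alpha<\sigma_0(1-\alpha)$. Choose a rational $\beta\in(\alpha,1)$ with $c\beta<\sigma_0(1-\alpha)$. Theorem 2 gives the first statement.

A set cover algorithm as in the second statement could be applied to all problems $(P(T,r,t),F(T,r,t))$, each of which has $n$ subsets. This would contradict the first statement. □

If $\sigma_0=1$, then Corollary 2 matches the exponent $1/(c+1)$ in Theorem 1 and in the algorithms of [2]. For polynomial time, this exponent is $1/2$. The weaker assumption $\sigma_0>0$ already excludes a fixed positive power of $n$ in polynomial time.

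## 6 Conclusions

We studied depth minimization for complete and full systems of inhibitory rules when the number of attributes is a fixed power of $\log K$. A combination of two known set cover algorithms gives ratio $O(1+\min\{\log K,\ n/\log K\})$ in polynomial time. If 3-SAT with $N$ clauses has no algorithm with running time $2^{O(N^\sigma)}$, $\sigma<1$, then the exponent of this ratio is optimal throughout the range, even for binary tables with two decisions. Under the same assumption, the corresponding trade-off for quasi-polynomial time is also optimal in the exponent.

Our lower bound concerns exponents. It does not give the sharp constant that [16] obtains for unrestricted tables, and it uses an assumption stronger than $P\ne NP$. It remains open whether the ratio $(1-\varepsilon)\ln K$ is hard to achieve for tables with polylogarithmically many attributes under our assumption alone.
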